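\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\tH}{\widetilde H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\amp}{amp}
\DeclareMathOperator{\clip}{clip}

\title{The Price of Beating Uniform Sampling:\\
Corruption Amplification in $k$-Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data pruning by moment matching, as in herding, thinning and Geometric Median
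Matching, aims to improve the $O(1/\sqrt k)$ error of a uniformly sampled
$k$-subset to $O(1/k)$. Uniform sampling, however, is robust in a way that the
guarantees for these methods do not address. Corrupting a $\psi$ fraction of the
data corrupts a $\psi$ fraction of the subset and leaves the rest alone. We ask
whether a selector can have both properties. Say that it has \emph{amplification}
$L$ if a $\psi$-corruption displaces at most an $L\psi$ fraction of its subset, in
earth mover's distance.

We determine the trade-off up to logarithmic factors. For well-conditioned data in
the unit ball of $\sR^d$ and $1\le L\lesssim\sqrt d$, the optimal error is
$\widetilde\Theta(\min\{1/\sqrt k,\ d/(Lk)\})$. The $1/k$ rate is therefore
compatible with constant amplification, but it loses a factor $\sqrt d$ and
overtakes uniform sampling only at $k\approx d^2$ instead of $k\approx d$. The lower
bound holds for all selectors, and a new polynomial-time algorithm attains it.
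Randomization is essential: a deterministic or fixed-seed selector cannot improve on
uniform sampling by even one percent unless its amplification is
$\widetilde\Omega(\sqrt d)$.
\end{abstract}

\tableofcontents

\section{\textsc{Introduction}}

Training on a large dataset is expensive, and data pruning lowers the cost by keeping
$k$ of its $n$ examples. A principled way to choose them is to embed the data and
make the mean of the subset match that of the whole. For embeddings in the unit ball
of $\sR^d$, uniform sampling has error $O(1/\sqrt k)$, while careful selection
achieves $\widetilde O(\sqrt d/k)$ \citep{harvey,carrell}.

Large datasets also contain corrupted examples. \citet{acharya} therefore asked for
a selector that is both robust and faster than uniform sampling, and proposed herding
towards the geometric median (GM Matching). Their guarantee concerns the mean of the
subset in the embedding space of a proxy encoder. The subset is then used to train a
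different model, which depends on much more than that mean.

\subsection{\textsc{Robustness vs Super-Sampling}}

Uniform sampling has a guarantee that involves no encoder. The subset drawn from
$\psi$-corrupted data is, in expectation, a $\psi$-corruption of the subset that
would have been drawn from the clean data. Every downstream learner whose examples
have bounded influence is thus protected.

A selector that matches moments must let the fate of each example depend on the
others. A corrupted example can then do harm in a second way, by changing
\emph{which clean examples are selected}. We measure this by the
\textbf{amplification} of the selector: the fraction of the subset that is displaced,
divided by the fraction of the data that is corrupted. Our question is how much
accuracy is possible at a given amplification.

\subsection{\textsc{Overview of our approach}}

\begin{algorithm}[t]
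\caption{\textsc{Cascade Matching}}\label{alg}
\textbf{Input:} $x_1,\dots,x_n$ in the unit ball of $\sR^d$; subset size $k\le n/2$;
spectral floor $\lambda\in(0,1]$; noise level $\sigma\ge8$. Below, $K$ is a large
absolute constant and $\clip$ truncates to $[-\frac12,\frac12]$.
\begin{enumerate}[leftmargin=6mm,itemsep=2pt]
\item (initialize) Put $\gamma=k/n$, $u_i=(x_i,1)/\sqrt2$ and
$N_*=K\sigma^2\lambda^{-1}\log n$. Let $h$ be the largest integer with
$2^{-h}k\ge N_*$, or $h=0$ if that integer is negative.
\item (assign levels) Put $q_r=2^{-r-1}$ for $r<h$, $q_h=2^{-h}$ and $N_r=q_rk$.
Place each index independently in level $I_r$ with probability $q_r$.
\item (fit each level) Put $H_r=\gamma\sum_{i\in I_r}u_iu_i^\top$. Obtain $\tH_r$ by
raising every eigenvalue of $H_r$ below $\lambda N_r$ to $\lambda N_r$.
\item (cascade) For $r=0,\dots,h$:
\begin{enumerate}
\item If $r=0$, put $p_i=\gamma$ for $i\in I_0$. Otherwise draw
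$Z_r\sim N(0,\sigma^2I)$ and put
\[
T_r=\xi_{r-1}+Z_r,\qquad
p_i=\gamma\big(1-\clip\langle u_i,\tH_r^{-1}T_r\rangle\big)\quad(i\in I_r).
\]
\item Draw $e_i\sim\mathrm{Bernoulli}(p_i)$ independently for $i\in I_r$, and put
$\xi_r=\sum_{i\in I_r}(e_i-p_i)u_i$.
\end{enumerate}
\item (fix the size) Rank the indices by decreasing $e_i$, breaking ties by a
uniformly random order. \textbf{Return} the first $k$.
\end{enumerate}
\end{algorithm}

In dimension $d$, a typical example has a component of about $1/\sqrt d$ along any
given direction. Cancelling the contribution of one example therefore takes about
$\sqrt d$ changes among the others. We show that a deterministic selector cannot
avoid this cost.

A randomized selector can. If an example is included with probability $p$, its
rounding error has mean zero whatever its value. Replacing it affects the
\emph{law} of the total error only to second order. Algorithm~\ref{alg} uses this
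fact. It rounds the data in levels of decreasing size, and each level cancels a noisy
copy of the previous level's rounding error. Noise of scale $\sigma$ reduces the
influence of an example from $\sqrt d$ to $\sqrt d/\sigma$ and adds about
$\sigma\sqrt d/k$ to the error.

The second-order effect cannot be removed. We show that the residual of any accurate
selector carries a quadratic fingerprint of the individual examples. This yields a
matching lower bound.

\subsection{\textsc{Contributions}}

\begin{itemize}[leftmargin=4mm]
\item We prove that a deterministic or fixed-seed selector with amplification
$o(\sqrt{d/\log n})$ has at least $1-o(1)$ times the mean squared error of uniform
sampling (Theorem~\ref{thm:seed}). This applies to herding, to GM Matching and to
exact minimization of either matching objective.
\item We give a polynomial-time selector with amplification at most $L$ on
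\emph{all} inputs and error $O(d\sqrt{\log n}/(Lk))$ on well-conditioned inputs
(Theorem~\ref{thm:upper}). To our knowledge, it is the first selector shown to
combine the $1/k$ rate with constant amplification.
\item We prove that every selector with amplification $L\lesssim\sqrt d/\log n$ has
error $\Omega(\min\{1/\sqrt k,\ d/(Lk\log n)\})$ on some well-conditioned input
(Theorem~\ref{thm:lower}). The theorem also covers corruptions of many points.
\item Without any conditioning assumption, we locate the subset size at which such
selectors overtake uniform sampling. It is $(d/L)^2$ up to logarithmic factors.
\end{itemize}

\section{\textsc{Related Work}}

\paragraph{\textsc{Moment Matching Methods.}}
Herding \citep{welling,chen} has an $O(1/k)$ guarantee under an interior-point
condition, whose scope is examined by \citet{bach}. Discrepancy methods give
$\widetilde O(\sqrt d/k)$ without that condition \citep{harvey} and extend to kernels
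\citep{dwivedi,carrell}. \citet{acharya} replace the target mean by the geometric
median. These analyses bound the matching error. They do not compare the subsets
produced from two nearby datasets.

\paragraph{\textsc{Sensitivity of Estimators and Algorithms.}}
Minimizing error subject to a bound on the influence of contamination is Hampel's
classical problem \citep{hampel}. \citet{iverson} study a finite-sample notion of
sensitivity for Gaussian mean estimation. We use the earth mover's distance between
output laws, following \citet{varma}; the variant with shared randomness appears in
\citet{kumabe}. \citet{yoshida} build low-sensitivity clustering coresets by random
sampling. \citet{gupta} maintain low-discrepancy signings under insertions and
deletions with amortized recourse nearly linear in $d$. Their signing may depend on
the history of updates, whereas a selector sees only the current dataset.

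\paragraph{\textsc{Connection to Balancing and Fingerprinting.}}
Biasing random choices linearly against the current residual is the idea of the
self-balancing walk \citep{alweiss}, and our least-squares correction is the
calibration of \citet{deville}. The lower bound adapts the fingerprinting method of
differential privacy \citep{bun}, in its form for covariance estimation
\citep{kamath}. The inverse Wishart prior is taken from \citet{narayanan}. What we
add is the earth mover's analysis of the cascade, and the observation that an
accurate \emph{first}-moment match forces a \emph{second}-moment fingerprint.

\section{\textsc{Problem Setup: Pruning with Bounded Amplification}}

\subsection{\textsc{Corruption Model and Proxy Encoder}}

As in \citet{acharya}, a bounded encoder is applied to every example, clean or
corrupted. After scaling, a \emph{dataset} is a tuple $\gD=(x_1,\dots,x_n)$ of
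points in the unit ball of $\sR^d$. Its mean and covariance are $\mu(\gD)$ and
$\Sigma(\gD)$. We call $\gD$ \emph{$\kappa$-conditioned} if
$\Sigma(\gD)\succeq I/(\kappa d)$.

\begin{definition}[\textbf{Gross Corruption}]
A $\psi$-corruption of $\gD$ is any dataset that differs from $\gD$ in at most
$\psi n$ entries.
\end{definition}

Throughout, $1\le k\le n/2$ and $\gamma=k/n$. A \emph{selector} $\gA$ maps each
dataset measurably to a random set $S\subseteq[n]$ of size $k$. Its error is
\[
\Delta(\gA,\gD)=\big(\E\|\mu(\gD_S)-\mu(\gD)\|^2\big)^{1/2},
\qquad \gD_S=(x_i)_{i\in S}.
\]
Uniform sampling has $\Delta\le1/\sqrt k$.

\subsection{\textsc{Amplification}}

Let $W(\gA(\gD),\gA(\gD'))$ be the minimum of $\E|S\setminus S'|$ over all couplings
of $S\sim\gA(\gD)$ and $S'\sim\gA(\gD')$.

\begin{definition}[\textbf{Amplification}]
For an integer $m\ge1$ and $\psi=m/n$, let
\[
\amp_m(\gA)=\sup\Big\{\frac{W(\gA(\gD),\gA(\gD'))}{\psi k}:
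\ \gD'\text{ is a $\psi$-corruption of }\gD\Big\}.
\]
The amplification of $\gA$ is $\amp(\gA)=\amp_1(\gA)$.
\end{definition}

By the triangle inequality, $\amp_m\le\amp$ for every $m$. Uniform sampling has
amplification zero, because its indices do not depend on the data.

Kantorovich duality gives the definition an operational meaning. Consider all
functions of $S$ that change by at most $1/k$ when one member is swapped. The largest
shift that a $\psi$-corruption can cause in the expectation of such a function is
exactly $\psi\amp_m(\gA)$.

\section{\textsc{WarmUp: Vulnerability of Fixed-Seed Selection}}

Suppose that $\gA(\gD)=\gA(\gD;\omega)$ is determined by the data and a seed
$\omega$. Its \emph{fixed-seed amplification} is the supremum of
$\gamma^{-1}\E_\omega|\gA(\gD;\omega)\setminus\gA(\gD';\omega)|$ over datasets that
differ in one entry. It is at least $\amp(\gA)$, with equality for deterministic
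selectors.

\begin{theorem}\label{thm:seed}
Let $\gA$ have fixed-seed amplification at most $L$, where $L\ge1$. If $\gD$
consists of independent uniform points of $\{\pm1/\sqrt d\}^d$, then
\[
\E_{\gD}\,\Delta^2(\gA,\gD)\ \ge\ \frac{1-\gamma}{k}
\Big(1-CL\sqrt{\frac{\log n}{d}}\Big),
\]
where $C$ is an absolute constant. For uniform sampling, the left side equals
$(1-\gamma)/k$.
\end{theorem}

The proof is in Appendix~\ref{app:seed}. Any gain over uniform sampling comes from
inner products between distinct points. These are of order $\sqrt{\log n/d}$, and
they help only when one point affects the selection of the other. Theorem
\ref{thm:seed} makes no assumption on how the selector works, so changing the target
from the mean to a robust surrogate does not escape it.

\section{\textsc{Cascade Matching}}

In Algorithm~\ref{alg}, $\xi_r$ is the rounding error of level $r$. If no clipping
occurs and the spectral floor is inactive, then
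$\sum_{i\in I_r}(p_i-\gamma)u_i=-T_r$. The errors then telescope, leaving only the
added noise and the rounding error of the smallest level. The constant coordinate of
$u_i$ keeps the number of selected points close to $k$.

\subsection{\textsc{Theoretical Guarantee}}

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma(\gD)$, and put
\[
\tau_\lambda(\gD)=
\begin{cases}
0,&\min_a\lambda_a>24\lambda,\\
\lambda+\sum_a\min\{\lambda_a,\lambda\},&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:upper}
Let $L\ge1$ and $\lambda\in(0,1]$. Let $\gA$ be Algorithm~\ref{alg} with
$\sigma=\max\{8,\,300/(L\sqrt\lambda)\}$. Then $\amp(\gA)\le L$. On every dataset,
each index is selected with probability at most $5\gamma/2$, and
\[
\Delta^2(\gA,\gD)\le C\left[\frac{\log n}{k^2}
\Big(\frac1\lambda+\frac1{L^2\lambda^2}\Big)+\frac{\tau_\lambda(\gD)}k\right],
\]
where $C$ is an absolute constant.
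\end{theorem}

The proof is in Appendix~\ref{app:upper}. Choosing $\lambda$ gives the following
guarantees.

\begin{corollary}\label{cor:upper}
Let $1\le L\le\sqrt d$. Each of the following holds for Algorithm~\ref{alg}, with
amplification at most $L$ and with $\lambda$ depending only on $n,k,d,L,\kappa$.
\begin{enumerate}[label=(\alph*)]
\item On every $\kappa$-conditioned dataset,
$\Delta\le C\kappa d\sqrt{\log n}/(Lk)$.
\item If $k\ge(d/L)^2\log n$, then on every dataset
\[
\Delta^2\le\frac Ck\Big(\frac{d^2\log n}{L^2k}\Big)^{1/3}.
\]
\item Let $\gD$ be a $\psi$-corruption of $\gD^0$ with $\psi<1/2$, and let its
unchanged part $\gD_\gG$ be $\kappa$-conditioned. Then
\[
\big(\E\|\mu(\gD_S)-\mu(\gD_\gG)\|^2\big)^{1/2}
\le2\psi+\frac{C\kappa d\sqrt{\log n}}{Lk}.
\]
The subsets selected from $\gD$ and $\gD^0$ can be coupled so that they differ in at
most $(L+\frac52)\psi k$ examples in expectation.
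\end{enumerate}
\end{corollary}

With $L=1$, part (c) gives the $1/k$ rate together with the robustness of uniform
sampling, up to a factor $7/2$.

\subsection{\textsc{Optimality}}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $K_0$ with the following property. Let
$d\ge K_0\log n$ and $K_0d\le k\le n/2$. For an integer $m\ge1$, put
$s=\min\{m,\sqrt{m/\gamma}\}$. Let $L\ge1$ satisfy $Ls\le\sqrt d/(K_0\log n)$. For
every selector with $\amp_m(\gA)\le L$, there is a $20$-conditioned dataset $\gD$
with
\[
\Delta(\gA,\gD)\ \ge\ c\min\Big\{\frac1{\sqrt k},\ \frac{d}{Lsk\log n}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $m=1$, and using the better of
uniform sampling and Corollary~\ref{cor:upper}(a), gives our main result.

\begin{corollary}[\textbf{Optimal Trade-off}]\label{cor:main}
Let $d\ge K_0\log n$, $K_0d\le k\le n/2$ and $1\le L\le\sqrt d/(K_0\log n)$. Then
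\[
c\min\Big\{\frac1{\sqrt k},\frac d{Lk\log n}\Big\}
\le\inf_{\amp(\gA)\le L}\ \sup_{\gD}\ \Delta(\gA,\gD)\le
C\min\Big\{\frac1{\sqrt k},\frac{d\sqrt{\log n}}{Lk}\Big\},
\]
where $\gD$ ranges over the $20$-conditioned datasets.
\end{corollary}

The crossover point does not depend on conditioning. In the range of
Corollary~\ref{cor:main}, the worst-case error over \emph{all} datasets is
$\Omega(1/\sqrt k)$ when $k\le(d/(L\log n))^2$. By Corollary~\ref{cor:upper}(b), it
can be made $o(1/\sqrt k)$ once $k\gg(d/L)^2\log n$.

Larger values of $m$ show that the effect is not limited to single replacements.

\begin{corollary}\label{cor:many}
For each $A\ge1$ there are $a,K_A>0$ with the following property. Let
$d\ge K_0\log n$ and $k=n/2\ge K_Ad$. Suppose that $\gA$ has the unconstrained rate
$\Delta\le A\sqrt d/k$ on every dataset. Then for every $\psi=m/n$ with
$0<\psi\le a^2d/(k\log^2n)$,
\[
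\psi\amp_m(\gA)\ \ge\ \frac a{\log n}\sqrt{\frac{\psi d}{k}}.
\]
\end{corollary}

When $k$ is proportional to $d$, such a selector turns a $\psi$-corruption of the
data into a displacement of order at least $\sqrt\psi/\log n$.

\subsection{\textsc{Computational Considerations}}

Algorithm~\ref{alg} forms one second-moment matrix and one eigendecomposition per
level. It uses $O(nd^2+d^3\log n)$ arithmetic operations. The law of its output
depends only on the inner products of the data, and the constants in
Theorem~\ref{thm:upper} do not involve $d$. The theorem therefore applies to any
kernel bounded by one, with $\Delta$ the root mean squared maximum mean discrepancy.

\section{\textsc{Conclusion and Limitations}}

A selector can converge at rate $1/k$ and still pass corruption through almost
unchanged. In high dimension it must be randomized, and it must give up a factor
$\sqrt d$ in accuracy, up to logarithms.

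Our bounds differ by a factor $\log^{3/2}n$. For arbitrarily ill-conditioned data we
identify the crossover point, but Corollary~\ref{cor:upper}(b) gives only the rate
$k^{-2/3}$ beyond it. We prove that Theorem~\ref{thm:lower} is tight only for $m=1$,
and it says nothing about corruptions of more than $d$ points. The adversary may
inspect all the data but not the selector's coins. Finally, the coupling in
Theorem~\ref{thm:upper} comes from duality. Sampling it efficiently, which would
allow a subset to be updated in place, remains open.

\begin{thebibliography}{99}
\bibitem[Acharya et~al.(2025)]{acharya}
A.~Acharya, S.~Sanghavi, A.~G. Dimakis and I.~S. Dhillon. Geometric median matching
for robust $k$-subset selection from noisy data. arXiv:2504.00564, 2025.
\bibitem[Alweiss et~al.(2021)]{alweiss}
R.~Alweiss, Y.~P. Liu and M.~Sawhney. Discrepancy minimization via a self-balancing
walk. \emph{STOC}, 2021.
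\bibitem[Bach et~al.(2012)]{bach}
F.~Bach, S.~Lacoste-Julien and G.~Obozinski. On the equivalence between herding and
conditional gradient algorithms. \emph{ICML}, 2012.
\bibitem[Bun et~al.(2014)]{bun}
M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate
differential privacy. \emph{STOC}, 2014.
\bibitem[Carrell et~al.(2025)]{carrell}
A.~M. Carrell, A.~Gong, A.~Shetty, R.~Dwivedi and L.~Mackey. Low-rank thinning.
\emph{ICML}, 2025.
\bibitem[Chen et~al.(2010)]{chen}
Y.~Chen, M.~Welling and A.~Smola. Super-samples from kernel herding. \emph{UAI}, 2010.
\bibitem[Davidson and Szarek(2001)]{davidson}
K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces.
\emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Deville and S\"arndal(1992)]{deville}
J.-C. Deville and C.-E. S\"arndal. Calibration estimators in survey sampling.
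\emph{JASA}, 87, 1992.
\bibitem[Dwivedi and Mackey(2024)]{dwivedi}
R.~Dwivedi and L.~Mackey. Kernel thinning. \emph{JMLR}, 25, 2024.
\bibitem[Gupta et~al.(2022)]{gupta}
A.~Gupta, V.~Gurunathan, R.~Krishnaswamy, A.~Kumar and S.~Singla. Online discrepancy
with recourse for vectors and graphs. \emph{SODA}, 2022.
\bibitem[Hampel(1974)]{hampel}
F.~Hampel. The influence curve and its role in robust estimation. \emph{JASA}, 69,
1974.
\bibitem[Harvey and Samadi(2014)]{harvey}
N.~Harvey and S.~Samadi. Near-optimal herding. \emph{COLT}, 2014.
\bibitem[Iverson et~al.(2026)]{iverson}
V.~Iverson, G.~Kamath, A.~Mouzakis and A.~Smith. Robust statistical estimators with
bounded empirical sensitivity. arXiv:2605.21860, 2026.
\bibitem[Kamath et~al.(2022)]{kamath}
G.~Kamath, A.~Mouzakis and V.~Singhal. New lower bounds for private estimation and a
generalized fingerprinting lemma. \emph{NeurIPS}, 2022.
\bibitem[Kumabe and Yoshida(2023)]{kumabe}
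S.~Kumabe and Y.~Yoshida. Lipschitz continuous algorithms for graph problems.
\emph{FOCS}, 2023.
\bibitem[Laurent and Massart(2000)]{laurent}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model
selection. \emph{Annals of Statistics}, 28, 2000.
\bibitem[Narayanan(2023)]{narayanan}
S.~Narayanan. Better and simpler lower bounds for differentially private statistical
estimation. Preprint, 2023.
\bibitem[Tropp(2012)]{tropp}
J.~Tropp. User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem[Varma and Yoshida(2021)]{varma}
N.~Varma and Y.~Yoshida. Average sensitivity of graph algorithms. \emph{SODA}, 2021.
\bibitem[Welling(2009)]{welling}
M.~Welling. Herding dynamical weights to learn. \emph{ICML}, 2009.
\bibitem[Yoshida and Ito(2022)]{yoshida}
Y.~Yoshida and S.~Ito. Average sensitivity of Euclidean $k$-clustering.
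\emph{NeurIPS}, 2022.
\end{thebibliography}

\newpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{\textsc{Notations and Standard Facts}}

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the
Frobenius norm. The letters $c,C$ denote positive absolute constants that may change
between occurrences. For a $k$-subset $S$, put $z_i=\mathbf 1\{i\in S\}-\gamma$. Then
\begin{equation}\label{eq:z}
\sum_iz_ix_i=k\big(\mu(\gD_S)-\mu(\gD)\big),\qquad
\sum_iz_i^2=k(1-\gamma),\qquad \sum_i|z_i|\le2k.
\end{equation}
We use four standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Kantorovich duality.} On a finite metric space, the earth mover's
distance between two laws is the largest difference between their expectations of a
$1$-Lipschitz function.
\item \emph{Matrix Bernstein} \citep{tropp}. Let $Y_i$ be independent centered
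symmetric $D\times D$ matrices with $\|Y_i\|\le b$ and $\|\sum_i\E Y_i^2\|\le v$.
Then $\PP(\|\sum_iY_i\|\ge t)\le2D\exp(-t^2/(2v+2bt/3))$.
\item \emph{Gaussian matrices} \citep{davidson}. An $a\times b$ standard Gaussian
matrix has norm at most $\sqrt a+\sqrt b+t$. If $a\ge b$, its least singular value is
at least $\sqrt a-\sqrt b-t$. Each bound fails with probability at most $e^{-t^2/2}$.
\item \emph{Gaussian norms} \citep{laurent}. If $x\sim N(0,\Lambda)$, then
$|\|x\|^2-\tr\Lambda|\le2\|\Lambda\|_F\sqrt t+2\|\Lambda\|t$ with probability at
least $1-2e^{-t}$.
\end{enumerate}

\section{\textsc{Proof of Theorem~\ref{thm:seed}}}\label{app:seed}

Let $R=\sum_iz_ix_i$. Since $\|x_i\|=1$, \eqref{eq:z} gives
\begin{equation}\label{eq:expand}
\E\|R\|^2=k(1-\gamma)+\sum_{i\ne j}\E\,z_iz_j\langle x_i,x_j\rangle.
\end{equation}
For uniform sampling, $z$ is independent of the data and the last sum is zero.

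In general, let $z^{(j)}$ be the vector obtained, with the same seed, after replacing
$x_j$ by an independent copy $x_j'$. By assumption,
$\sum_{i,j}\E|z_i-z_i^{(j)}|\le2Lk$. Also,
\[
|z_iz_j-z_i^{(j)}z_j^{(i)}|\le|z_i-z_i^{(j)}|+|z_j-z_j^{(i)}|\le2.
\]
Put $t=\sqrt{12\log n/d}$. For $i\ne j$, Hoeffding's inequality gives
$\PP(|\langle x_i,x_j\rangle|>t)\le2n^{-6}$, and
$\E\langle x_i,x_j\rangle^2=1/d$. Splitting on this event and using Cauchy--Schwarz,
\begin{equation}\label{eq:swap}
\sum_{i\ne j}\E\big|(z_iz_j-z_i^{(j)}z_j^{(i)})\langle x_i,x_j\rangle\big|
\le4Lkt+\frac3{n\sqrt d}.
\end{equation}

Write $\E_i$ for expectation over $x_i$ alone, and put $v_i=\E_i[z_ix_i]$. Fix
$i\ne j$, and condition on the seed and on all other points. The vector
$z_i^{(j)}x_i$ depends on $(x_i,x_j')$, while $z_j^{(i)}x_j$ depends on
$(x_i',x_j)$. They are thus independent, with means $\E_jv_i$ and $\E_iv_j$. The
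vectors $v_i$ and $v_j$ are also independent under this conditioning, and have the
same two means. Hence
\[
\sum_{i\ne j}\E\,z_i^{(j)}z_j^{(i)}\langle x_i,x_j\rangle
=\sum_{i\ne j}\E\langle v_i,v_j\rangle
\ge-\sum_i\E\|v_i\|^2\ge-\frac{k(1-\gamma)}d.
\]
The last step holds because
$\langle v_i,w\rangle^2\le\E_iz_i^2\cdot\E_i\langle x_i,w\rangle^2=\E_iz_i^2/d$ for
every unit vector $w$. Combining this with \eqref{eq:expand} and \eqref{eq:swap}, and
using $\gamma\le1/2$ and $L\ge1$, proves the theorem. \qed

\section{\textsc{Proof of Theorem~\ref{thm:upper}}}\label{app:upper}

If $h=0$, the output is a uniform $k$-subset and $k<2N_*$. The amplification is then
zero and $\Delta^2\le1/k\le2N_*/k^2$, as required. From now on $h\ge1$, so
\[
q_r\le\tfrac12,\qquad N_r\ge N_*,\qquad N_h<2N_*,\qquad N_r\le N_{r-1}\le2N_r.
\]
We have $\|u_i\|\le1$ and $p_i\in[\gamma/2,3\gamma/2]\subset(0,1)$. Let
$S_0=\{i:e_i=1\}$. If $|S_0|<k$, the last step adds any given non-member with
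probability $(k-|S_0|)/(n-|S_0|)\le\gamma$. This proves the bound $5\gamma/2$ on
inclusion probabilities.

\subsection{\textsc{Regular Level Assignments}}

Fix $\gD$. Put $\Gamma=\frac1n\sum_iu_iu_i^\top$ and $M=\Gamma+\lambda I$. Call
level $r$ \emph{regular} if
\begin{equation}\label{eq:regular}
\tfrac12N_rM\preceq H_r+\lambda N_rI\preceq2N_rM.
\end{equation}
The middle matrix has expectation $N_rM$. After conjugation by $(N_rM)^{-1/2}$, its
deviation from this expectation satisfies (F2) with $b,v\le1/(\lambda N_r)$, on a
subspace of dimension at most $n$. Since $\lambda N_r\ge K\sigma^2\log n$, all levels
are regular with probability at least $1-n^{-10}$ when $K$ is large. We then call the
assignment regular.

For a regular assignment,
\begin{equation}\label{eq:compare}
H_r\preceq\tH_r,\qquad \tfrac14N_rM\preceq\tH_r\preceq2N_rM,\qquad
\gamma|I_r|\le4N_r.
\end{equation}
The middle bound holds because $\tH_r$ lies between $\frac12(H_r+\lambda N_rI)$ and
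$H_r+\lambda N_rI$. The last one follows from the last diagonal entry of
\eqref{eq:regular}.

Given everything that precedes the draws of level $r-1$, the vector $T_r$ has mean
zero and covariance at most
\begin{equation}\label{eq:covT}
\tfrac32H_{r-1}+\sigma^2I\preceq7N_rM.
\end{equation}
Here we used $\sigma^2\le\lambda N_r$.

\subsection{\textsc{Bounding the Matching Error}}

Fix a regular assignment, $r\ge1$ and $i\in I_r$, and put $v=\tH_r^{-1}u_i$. Then
$\|v\|\le1/(\lambda N_r)$, and \eqref{eq:compare} gives
$v^\top Mv\le4/(\lambda N_r^2)$. Conditionally, $\langle v,T_r\rangle$ is a Gaussian
plus a sum of independent centered terms of size at most $1/(\lambda N_r)$. By
\eqref{eq:covT}, its variance is at most $28/(\lambda N_r)$. Bernstein's inequality
and the Gaussian tail bound give
$\PP(|\langle v,T_r\rangle|>\frac12)\le4e^{-c\lambda N_r}$. For large $K$, no
clipping occurs anywhere with probability at least $1-n^{-10}$.

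Let $R=\sum_i(e_i-\gamma)u_i$ and $P_r=H_r\tH_r^{-1}$, so that $0\preceq P_r\preceq I$.
When no clipping occurs, $R$ equals
\[
\widetilde R=\xi_h+\sum_{r=1}^h\big[(I-P_r)\xi_{r-1}-P_rZ_r\big].
\]
Given the assignment, $\xi_0,Z_1,\xi_1,\dots,Z_h,\xi_h$ are martingale differences.
The terms of $\widetilde R$ are therefore orthogonal in $L^2$. For a regular
assignment,
\[
\E\|\xi_h\|^2\le\tfrac32\gamma|I_h|\le12N_*,\qquad
\E\|P_rZ_r\|^2\le\sigma^2\tr P_r\le\frac{\sigma^2\tr H_r}{\lambda N_r}
\le\frac{4\sigma^2}\lambda.
\]

For the remaining terms, let $\Pi_r$ project onto the eigenvectors of $H_r$ with
eigenvalue below $\lambda N_r$. Then $(I-P_r)^2\preceq\Pi_r$. If level $r$ is
regular, \eqref{eq:regular} gives $\Pi_r\Gamma\Pi_r\preceq3\lambda\Pi_r$.

We have $\Gamma=\frac12Q^\top\mathrm{diag}(\Sigma(\gD),1)Q$, where
$Q(v,t)=(v,t+\langle\mu(\gD),v\rangle)$ and $\|Q\|,\|Q^{-1}\|\le2$. Each ordered
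eigenvalue of $\Gamma$ is thus between $1/8$ and $2$ times the corresponding
eigenvalue of $\mathrm{diag}(\Sigma(\gD),1)$. If $\min_a\lambda_a>24\lambda$, then
$\Gamma\succ3\lambda I$ and $\Pi_r=0$. Otherwise, by interlacing, the $a$-th
eigenvalue of $\Pi_r\Gamma\Pi_r$ is at most $\min\{\lambda_a(\Gamma),3\lambda\}$. In
both cases $\tr(\Pi_r\Gamma)\le3\tau_\lambda(\gD)$.

Both $\Pi_r$ and the regularity of level $r$ depend only on $I_r$, and
$\E[H_{r-1}\mid I_r]\preceq2N_{r-1}\Gamma$ because $q_r\le\frac12$. Averaging over
assignments,
\[
\E\big[\|(I-P_r)\xi_{r-1}\|^2;\ \text{regular}\big]
\le\tfrac32\E\big[\tr(\Pi_rH_{r-1});\ \text{level $r$ regular}\big]
\le9N_{r-1}\tau_\lambda(\gD).
\]
Since $h\le\log_2n$ and $\|R\|\le n$ always,
\[
\E\|R\|^2\le C\sigma^2\lambda^{-1}\log n+9k\tau_\lambda(\gD).
\]
Both $\|\sum_{i\in S_0}x_i-k\mu(\gD)\|$ and $\big||S_0|-k\big|$ are at most
$\sqrt2\|R\|$. The last step adds or removes $\big||S_0|-k\big|$ points of norm at
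most one. Hence $k\|\mu(\gD_S)-\mu(\gD)\|\le2\sqrt2\|R\|$. Substituting $\sigma$
proves the error bound.

\subsection{\textsc{Response of the Cascade}}

\begin{lemma}\label{lem:smooth}
Let $U$ be Lipschitz, $Z\sim N(0,\sigma^2I)$ with $\sigma\ge1$, and
$V(\theta)=\E U(\theta+Z)$. For $\|a\|\le1$ and every $v$,
\[
|\langle\nabla V(\theta+a)-\nabla V(\theta),v\rangle|
\le\frac{\sqrt2}\sigma\big(\E\langle\nabla U(\theta+Z),v\rangle^2\big)^{1/2}.
\]
If $|U|\le1$, then also $|\langle\nabla V(\theta),v\rangle|\le\|v\|/\sigma$.
\end{lemma}

\begin{proof}
The difference of gradients is $\E[\nabla U(\theta+Z)\,Y]$, where
$Y=\exp(\langle a,Z\rangle/\sigma^2-\|a\|^2/(2\sigma^2))-1$. Since
$\E Y^2=e^{\|a\|^2/\sigma^2}-1\le2/\sigma^2$, Cauchy--Schwarz gives the first claim.
The second follows from $\nabla V(\theta)=\sigma^{-2}\E[U(\theta+Z)Z]$.
\end{proof}

Fix a regular assignment and a function $F:\{0,1\}^n\to\sR$ that is $1$-Lipschitz in
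Hamming distance. We describe $\E F(e)$ by backward recursion. Let $U_{h+1}(e,T)=F(e)$.
For $r=h,\dots,0$, write $b$ for the bits of the levels below $r$ and $e$ for those of
level $r$. Define
\begin{align*}
V_r(b,e,\theta)&=\E_Z\,U_{r+1}\big((b,e),\theta+Z\big),\\
\Phi_r(b,p)&=\E_{e\sim\mathrm{Bernoulli}(p)}
V_r\Big(b,e,\sum_{i\in I_r}(e_i-p_i)u_i\Big),\\
U_r(b,T)&=\Phi_r(b,p(T))\qquad(r\ge1),
\end{align*}
where $p_i(T)=\gamma(1-\clip\langle u_i,\tH_r^{-1}T\rangle)$. Each of these
functions is $1$-Lipschitz in its bit arguments when its other argument is fixed,
since it is an average of values of $F$ under a law that does not depend on those bits.

\begin{lemma}\label{lem:response}
For $1\le r\le h+1$,
\begin{equation}\label{eq:lipU}
|U_r(b,T)-U_r(b,T')|\le8\|M^{-1/2}(T-T')\|.
\end{equation}
For $0\le r\le h$, the partial derivatives of $\Phi_r$ in $p$ satisfy
\begin{equation}\label{eq:lipPhi}
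\gamma\sum_{i\in I_r}(\partial_i\Phi_r)^2\le16N_r,\qquad
|\partial_i\Phi_r|\le3/\sqrt\lambda.
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:lipU} is trivial for $r=h+1$. Assume it for $r+1$. We omit $b$
and write $\xi=\sum_{i\in I_r}(e_i-p_i)u_i$. Differentiating both the Bernoulli
weights and $\xi$ gives
\[
\partial_i\Phi_r=\E\Big[V_r\big(e^{i\to1},\xi+(1-e_i)u_i\big)
-V_r\big(e^{i\to0},\xi-e_iu_i\big)-\langle\nabla V_r(e,\xi),u_i\rangle\Big].
\]
One of $e^{i\to1},e^{i\to0}$ equals $e$. Replacing the other by $e$ changes the
bracket by at most one. The bracket then becomes
\[
\int_0^1\big\langle\nabla V_r(e,\xi+(t-e_i)u_i)-\nabla V_r(e,\xi),\,u_i\big\rangle\,dt.
\]
Let $G=\nabla U_{r+1}(e,\xi+Z)$. This random vector does not depend on $i$, and
$G^\top MG\le64$ by induction. Lemma~\ref{lem:smooth} and Jensen's inequality give
\[
|\partial_i\Phi_r|\le1+\frac{\sqrt2}\sigma\big(\E\langle G,u_i\rangle^2\big)^{1/2}.
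\]
As $\|G\|\le8/\sqrt\lambda$ and $\sigma\ge8$, this is at most $3/\sqrt\lambda$.
Squaring, summing and using \eqref{eq:compare},
\[
\gamma\sum_i(\partial_i\Phi_r)^2\le2\gamma|I_r|+\frac4{\sigma^2}\E\,G^\top H_rG
\le8N_r+\frac{512N_r}{\sigma^2}\le16N_r.
\]
This proves \eqref{eq:lipPhi}. By Cauchy--Schwarz along a segment,
\begin{equation}\label{eq:chi}
|\Phi_r(p)-\Phi_r(p')|\le4\sqrt{N_r/\gamma}\;\|p-p'\|.
\end{equation}
Since $\clip$ is $1$-Lipschitz, \eqref{eq:compare} gives
\[
\frac1\gamma\|p(T)-p(T')\|^2\le\|H_r^{1/2}\tH_r^{-1}(T-T')\|^2
\le\frac4{N_r}\|M^{-1/2}(T-T')\|^2.
\]
Together with \eqref{eq:chi}, this proves \eqref{eq:lipU} for $r$.
\end{proof}

\subsection{\textsc{Replacing One Example}}

Let $\gD'$ differ from $\gD$ only at $j$. Use the same assignment for both, and
assume that it is regular for $\gD$. Let $j\in I_r$ and $\delta=u_j'-u_j$, so that
$\|\delta\|\le2$. Primes denote quantities for $\gD'$.

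The levels below $r$ see the same data, so $(b,T_r)$ has the same law in both runs.
The levels above $r$ see the same data, so $V_r'=V_r$. The difference between the two
expectations of $F$ is therefore $\E[\Phi_r(b,p)-\Phi_r'(b,p')]$. We bound it in three
steps. If $r=0$, then $p=p'$ and only the third step is needed.

\paragraph{Changing the fitted matrix.}
The map $H_r\mapsto\tH_r$ is the Frobenius projection onto the convex set
$\{A:A\succeq\lambda N_rI\}$. Hence $Y=\tH_r'-\tH_r$ satisfies
$\|Y\|_F\le2\gamma\le1$. In particular, $\tH_r'\succeq\tH_r/2\succeq N_rM/8$. Put
$w=(\tH_r')^{-1}T_r$. By \eqref{eq:covT},
\begin{equation}\label{eq:w}
\E\,ww^\top\preceq56(\tH_r')^{-1}\preceq\frac{56}{\lambda N_r}I.
\end{equation}
Define $p_i''=\gamma(1-\clip\langle u_i,w\rangle)$. Since
$\tH_r^{-1}T_r-w=\tH_r^{-1}Yw$,
\[
\frac1\gamma\E\|p-p''\|^2\le\E\|H_r^{1/2}\tH_r^{-1}Yw\|^2
\le\frac{\E\|Yw\|^2}{\lambda N_r}\le\frac{224\gamma^2}{(\lambda N_r)^2}.
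\]
By \eqref{eq:chi} and $\lambda N_r\ge\sigma^2$,
\[
\E|\Phi_r(b,p)-\Phi_r(b,p'')|\le\frac{60\gamma}{\lambda\sqrt{N_r}}
\le\frac{60\gamma}{\sigma\sqrt\lambda}.
\]

\paragraph{Changing the probability of $j$.}
The vectors $p''$ and $p'$ differ only at $j$. By \eqref{eq:w},
$\E|p_j''-p_j'|\le\gamma\E|\langle\delta,w\rangle|\le15\gamma/\sigma$. The second
bound in \eqref{eq:lipPhi} gives
\[
\E|\Phi_r(b,p'')-\Phi_r(b,p')|\le\frac{45\gamma}{\sigma\sqrt\lambda}.
\]

\paragraph{Changing the rounding error of $j$.}
Fix $b$ and $p'$. In the definition of $\Phi_r$, replace $u_j$ by
$u(t)=u_j+t\delta$ for $t\in[0,1]$. This interpolates between $\Phi_r$ and $\Phi_r'$,
and $\|u(t)\|\le1$. Put $\theta=\sum_{i\in I_r\setminus\{j\}}(e_i-p_i')u_i-p_j'u(t)$.
The derivative in $t$ is
\[
p_j'(1-p_j')\,\E\big\langle\nabla V_r(b,e^{j\to1},\theta+u(t))
-\nabla V_r(b,e^{j\to0},\theta),\ \delta\big\rangle.
\]
By the first part of Lemma~\ref{lem:smooth} and \eqref{eq:lipU}, the shift by $u(t)$
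contributes at most $16\sqrt2/(\sigma\sqrt\lambda)$ to the inner product. Changing
$e_j$ changes $U_{r+1}$ by at most one, so by the second part of that lemma it
contributes at most $2/\sigma$. As $p_j'\le3\gamma/2$,
\[
|\Phi_r(b,p')-\Phi_r'(b,p')|\le\frac{38\gamma}{\sigma\sqrt\lambda}.
\]

\paragraph{Combining the bounds.}
The three terms sum to at most $150\gamma/(\sigma\sqrt\lambda)\le L\gamma/2$. By (F1),
the two bit vectors can be coupled at expected Hamming distance at most $L\gamma/2$.
Use the same tie-breaking order in both runs. Flipping one bit moves one index in the
ranking, which changes the first $k$ indices by at most one swap. Irregular
assignments contribute at most $kn^{-10}\le\gamma/2$. Thus
$W(\gA(\gD),\gA(\gD'))\le L\gamma$. \qed

\section{\textsc{Proof of Theorem~\ref{thm:lower}}}\label{app:lower}

Write $\ell=\log n$ and
\[
\rho=c_0\min\Big\{\sqrt{dk},\ \frac{d^{3/2}}{Ls\ell}\Big\}.
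\]
We choose the absolute constant $c_0<1$ small at the end, and then $K_0\ge c_0^{-2}$
large. The constants $C$ below depend on neither. The hypotheses give $d\le\rho\le n$
and $m\le s^2\le d/(K_0\ell)^2$. Partition $[n]$ into at most $2n/m$ fixed blocks,
each of size at most $m$.

\subsection{\textsc{The Hard Distribution}}

Put $\nu=15d-1$ and $\Lambda=\nu(G^\top G)^{-1}$, where $G$ is a $16d\times d$
standard Gaussian matrix. Given $\Lambda$, draw $x_1,\dots,x_n$ independently from
$N(0,\Lambda)$. Let $X$ be the matrix with these rows, and $X_I$ its restriction to
the rows in $I$. By conjugacy of the inverse Wishart prior,
$\E[\Lambda\mid X]=(\nu I+X^\top X)/(\nu+n)$. Consequently,
\begin{equation}\label{eq:posterior}
X^\top X-n\E[\Lambda\mid X]=\frac{\nu}{\nu+n}(X^\top X-nI)\succeq-\nu I.
\end{equation}

Run $\gA$ on the points $x_i/\sqrt{5d}$, each projected onto the unit ball. Define $z$
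from its output and put $R=\sum_iz_ix_i$. Given $X$, the vector $R$ is independent of
$\Lambda$.

Let $\gE$ be the event that all of the following hold:
\begin{enumerate}[label=(E\arabic*)]
\item $I/3\preceq\Lambda\preceq4I$, and the empirical covariance of $X$ is at least
$I/4$;
\item $\|X_I\|^2\le C(d+|I|\ell)$ for every index set $I$;
\item $\|X_JX_J^\top-(\tr\Lambda)I\|\le C\sqrt{dm\ell}$ for every block $J$;
\item $\|X_JX_I^\top\|^2\le Cd(m+|I|\ell)$ for every block $J$ and every index set $I$
disjoint from $J$.
\end{enumerate}
Then $\PP(\gE)\ge1-n^{-20}$, for the following reasons. Item (E1) follows from (F3),
because $d\ge K_0\ell$ and $n\ge2K_0d$. Item (E2) follows from (F3) and a union bound
over the at most $n^{|I|}$ sets of each size. For (E3), apply (F4) with $t=Cm\ell$ to
$X_J^\top v\sim N(0,\Lambda)$, for $v$ in a $1/4$-net of the unit sphere with at most
$9^m$ points. For (E4), condition on $X_J$. The vectors $X_Jx_i$ with $i\notin J$ are
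independent Gaussians in dimension at most $m$, with covariance at most
$4\|X_J\|^2I\preceq CdI$. The argument for (E2) then applies.

On $\gE$, (E3) gives $\|x_i\|^2\le5d$. No projection occurs, the dataset is
$20$-conditioned, and the matching error equals $\|R\|/(k\sqrt{5d})$.

\subsection{\textsc{The Fingerprint}}

Put $B=K_1\rho\sqrt\ell$, where $K_1\ge8$ is an absolute constant that is large
relative to the constant in (E2). Let $g(a)=\min\{a^2,B^2\}$. Let $\chi(y)$ equal $1$
for $\|y\|\le\rho$ and $0$ for $\|y\|\ge2\rho$, and be linear in $\|y\|$ in between.
For each block $J$, define
\[
f_J(y)=\chi(y)\sum_{j\in J}\big[g(\langle x_j,y\rangle)-y^\top\Lambda y\big],
\qquad R_J=\sum_{i\notin J}z_ix_i.
\]
We will bound $\Psi=\sum_J\E f_J(R_J)$ from above and from below.

The function $g$ is $2B$-Lipschitz and bounded by $B^2$. The function $\chi$ is
$1/\rho$-Lipschitz. On $\gE$, the function $\chi(y)\,y^\top\Lambda y$ is
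$C\rho$-Lipschitz. Hence, on $\gE$, for all $y,y'\in\sR^d$ and $a\in\sR^J$,
\begin{equation}\label{eq:cont}
\Big|f_J(y)-\chi(y')\sum_{j\in J}\big[g(a_j)-y'^\top\Lambda y'\big]\Big|
\le2B\sqrt m\,\|X_Jy-a\|+Cm\rho\ell\,\|y-y'\|.
\end{equation}

The complement of $\gE$ is negligible. The sums of the $f_J$ and the quantity
$\chi(R)R^\top(X^\top X-n\Lambda)R$ are bounded in absolute value by
$Cn^4(1+\tr\Lambda+\|X\|_F^2)$. Each diagonal entry of $\Lambda$ is $\nu$ divided by a
chi-squared variable with $15d+1$ degrees of freedom, so this bound has $L^2$ norm at
most $Cn^6$. By Cauchy--Schwarz, $\gE^c$ contributes at most $C$ to each expectation
below.

\subsection{\textsc{Low Amplification Makes the Fingerprint Small}}

Fix $J$ and resample its points independently from $N(0,\Lambda)$. Given both
datasets, couple the two outputs optimally. Let $z'$ be the second output and put
$R_J'=\sum_{i\notin J}z_i'x_i$. The conditional law of $z'$ depends only on the
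resampled dataset. Thus, given $\Lambda$, the vector $R_J'$ is independent of $X_J$.
Since $g(a)\le a^2$, we obtain $\E f_J(R_J')\le0$.

Let $N$ be the number of indices outside $J$ at which $z$ and $z'$ differ. Then
$\E N\le2L\gamma m$. The difference $R_J-R_J'$ is a signed sum of $N$ rows of $X$. On
$\gE$, (E2) and (E4) give
\[
\|R_J-R_J'\|\le C\sqrt{N(d+N\ell)},\qquad
\|X_J(R_J-R_J')\|\le C\sqrt{Nd(m+N\ell)}.
\]
Apply \eqref{eq:cont} with $y=R_J$, $y'=R_J'$ and $a=X_JR_J'$. Since $m\ell\le d$,
\[
|f_J(R_J)-f_J(R_J')|\le C\rho\ell\sqrt d\,\big(m\sqrt N+\sqrt m\,N\big).
\]
As $N$ is an integer, $\E\sqrt N\le\min\{\E N,\sqrt{\E N}\}$. With $L\ge1$, this
gives $m\E\sqrt N\le2L\gamma ms$. Also $\sqrt m\,\E N\le2L\gamma ms$, because
$s\ge\sqrt m$. Summing over at most $2n/m$ blocks,
\begin{equation}\label{eq:psiup}
\Psi\le C\rho\ell\sqrt d\,Lsk.
\end{equation}

\subsection{\textsc{Accuracy Makes the Fingerprint Large}}

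Work on $\gE$. Put $t=\tr\Lambda\in[d/3,4d]$, $b_j=\langle x_j,R\rangle$ and
$a_j=b_j-tz_j$. Since $R-R_J=X_J^\top z_J$, (E2) and (E3) give
\[
\|R-R_J\|\le C\sqrt d\,\|z_J\|,\qquad
\|X_JR_J-a_J\|\le C\sqrt{dm\ell}\,\|z_J\|.
\]
By \eqref{eq:z} and Cauchy--Schwarz,
$m\sum_J\|z_J\|\le m\min\{2k,\sqrt{2nk/m}\}\le2sk$. Applying \eqref{eq:cont} with
$y=R_J$ and $y'=R$, and summing over the blocks,
\begin{equation}\label{eq:reduce}
\sum_Jf_J(R_J)\ge\chi(R)\Big[\sum_jg(a_j)-nR^\top\Lambda R\Big]
-C\rho\ell\sqrt d\,sk.
\end{equation}

Suppose that $\chi(R)>0$, so $\|R\|\le2\rho$. Let $I=\{j:|b_j|>B/2\}$. We have
$|tz_j|\le4d\le B/2$. Therefore $g(a_j)=a_j^2$ outside $I$, and $a_j^2\le4b_j^2$ on
$I$. By (E2) and the definition of $I$,
\[
\sum_{j\in I}b_j^2\le4C\rho^2(d+|I|\ell)
\le4C\rho^2d+\frac{16C}{K_1^2}\sum_{j\in I}b_j^2.
\]
Our choice of $K_1$ makes the last coefficient at most $1/2$. It follows that
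$\sum_jg(a_j)\ge\sum_ja_j^2-Cd\rho^2$.

Now use the identity $\sum_jz_jb_j=\|R\|^2$. With \eqref{eq:z}, it gives
\[
\sum_ja_j^2=R^\top X^\top XR-2t\|R\|^2+t^2k(1-\gamma)
\ge R^\top X^\top XR-32d\rho^2+\frac{d^2k}{18}.
\]
Substituting in \eqref{eq:reduce}, on $\gE$ we have
\[
\sum_Jf_J(R_J)\ge\chi(R)\Big[R^\top(X^\top X-n\Lambda)R+\frac{d^2k}{18}\Big]
-Cd\rho^2-C\rho\ell\sqrt d\,sk.
\]
Conditioning on $X$ and the output, \eqref{eq:posterior} gives
$\E[\chi(R)R^\top(X^\top X-n\Lambda)R]\ge-4\nu\rho^2$. Hence
\begin{equation}\label{eq:psilow}
\Psi\ge\frac{d^2k}{18}\,\E\chi(R)-Cd\rho^2-C\rho\ell\sqrt d\,sk.
\end{equation}

\paragraph{Combining the bounds.}
By \eqref{eq:psiup}, \eqref{eq:psilow} and the definition of $\rho$,
\[
\PP(\|R\|\le\rho)\le\E\chi(R)
\le C\Big(\frac{\rho^2}{dk}+\frac{\rho Ls\ell}{d^{3/2}}\Big)\le C(c_0^2+c_0).
\]
Choose $c_0$ so that this is at most $1/4$. Then $\PP(\gE,\ \|R\|>\rho)\ge1/2$. So
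there is a $20$-conditioned dataset on which the matching error exceeds
$\rho/(k\sqrt{5d})$ with probability at least $1/2$. On that dataset,
$\Delta\ge\rho/(k\sqrt{10d})$, which is the claimed bound. \qed

\section{\textsc{Proofs of Corollaries~\ref{cor:upper} and~\ref{cor:many}}}

\paragraph{Corollary~\ref{cor:upper}.}
In each part we choose $\lambda\le1/d$. Then $L^2\lambda\le1$, so
$1/\lambda\le1/(L^2\lambda^2)$ in Theorem~\ref{thm:upper}.

For (a), take $\lambda=1/(25\kappa d)$, which makes $\tau_\lambda=0$. For (b), take
$\lambda=(\log n/(L^2dk))^{1/3}$ and use $\tau_\lambda\le(d+1)\lambda$.

For (c), we have $\Sigma(\gD)\succeq(1-\psi)\Sigma(\gD_\gG)$, so $\gD$ is
$2\kappa$-conditioned. Also $\|\mu(\gD)-\mu(\gD_\gG)\|\le2\psi$. The error bound now
follows from (a). Under an optimal coupling, at most $L\psi k$ selected indices differ
in expectation. At most $\frac52\gamma\cdot\psi n$ selected indices are corrupted in
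expectation. Adding these gives the last claim. \qed

\paragraph{Corollary~\ref{cor:many}.}
Here $\gamma=1/2$, so $s\le\sqrt{2m}=2\sqrt{\psi k}$. Put
$L=a\sqrt{d/(\psi k)}/\log n$. The range of $\psi$ ensures $L\ge1$, and
$Ls\le2a\sqrt d/\log n$. Take $a<\min\{1/(2K_0),c/(2A)\}$ and
$K_A>\max\{K_0,A^2/c^2\}$. If $\amp_m(\gA)\le L$, Theorem~\ref{thm:lower} gives a
dataset with
\[
\Delta\ge c\min\Big\{\frac1{\sqrt k},\frac{\sqrt d}{2ak}\Big\}>\frac{A\sqrt d}k,
\]
a contradiction. Hence $\amp_m(\gA)>L$, and multiplying by $\psi$ proves the claim.
\qed

\end{document}
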